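# Sample Average Approximation of Convex Stochastic Multiobjective Problems with Finite Variance: A Phase Transition in Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex stochastic optimization problems with $m$ objectives on a compact convex set in $\mathbb R^n$, and assume only that the stochastic subgradients have a bounded second moment at each point. We study the largest value of the true gap function on the weakly Pareto set of the sample average approximation with $N$ samples. For one objective, its worst-case expectation is of order $N^{-1/2}$ in every dimension. For $m\ge2$, it is of order $N^{-1/2}$ if $n\le4$, within a factor $\sqrt{\log N}$ of this if $n=5$, and polynomially larger if $n\ge6$. For $n\ge6$ we prove the bound $N^{-1/\alpha}$, where $\alpha=2+(\min\{m,n\}-1)(n-5)/(2n-2)$, and show that it is sharp when $n\ge2m-1$ or $m\ge n$. The iterated logarithm rate holds for $n\le4$ and can fail whenever $m\ge2$ and $n\ge6$. If one assumes instead bounded variances of the function values and an integrable Lipschitz modulus, the sharp rate is $N^{-2/(\min\{m,n\}+3)}$ for all $m,n\ge2$. Under the subgradient assumption, a convex truncation restores the rate $N^{-1/2}$ in every dimension.

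**Key words:** *stochastic multiobjective optimization, gap function, sample average approximation, heavy tails, law of the iterated logarithm*

**Mathematics Subject Classification:** *90C15, 90C29, 60F15*

## 1 Introduction

Decisions with several criteria are often made from samples, and often little is known about the noise beyond its variance. For one convex objective this is enough for the usual sampling methods to work. We ask whether it is still enough when the whole Pareto set is wanted.

The problem is

$$\min_{x\in X}\ F(x)=\big(\mathbb E[f_1(x,\xi)],\dots,\mathbb E[f_m(x,\xi)]\big),\tag{1.1}$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, and each $f_i(\cdot,\xi)$ is convex. Given independent copies $\xi_1,\xi_2,\dots$ of $\xi$, the sample average approximation (SAA) is

$$\min_{x\in X}\ F^N(x)=\frac1N\sum_{j=1}^N\big(f_1(x,\xi_j),\dots,f_m(x,\xi_j)\big).\tag{1.2}$$

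Accuracy is measured by the gap function of [12, 18],

$$\theta(x)=\max_{y\in X}\min_{1\le i\le m}\{F_i(x)-F_i(y)\},$$

which is nonnegative and vanishes exactly at the weakly Pareto points of (1.1). Let $\theta_N$ be the gap function of (1.2). A decision maker may select any solution of (1.2), so the quantity of interest is

$$G_N=\max\{\theta(x):x\in X,\ \theta_N(x)=0\}.$$

Consistency of (1.2) was studied by Fliege and Xu [9] and by Bonnel and Collonge [4]. Súkeník and Lampert [17] derive Pareto excess bounds from uniform convergence, and Li, Wang and Chen [11] bound a stationarity residual for smooth objectives. Zhao, Chen and Yang [20] analyze SAA through $\theta$. Their Theorem 4.4 states that $\theta(x_N)=O(b_N)$ almost surely for solutions $x_N$ of (1.2), where $b_N=\sqrt{2\log\log N/N}$. They assume an integrable Lipschitz modulus, and their constant involves only the pointwise variances. The result of Banholzer, Fliege and Werner [1] on which they rely requires a *square* integrable modulus. The heavy-tailed bounds of Oliveira and Thompson [15] also require a square integrable modulus.

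For one objective this requirement is unnecessary. Stochastic approximation needs only a pointwise second moment of the subgradient [14], and Liu and Tong [13] proved the same for strongly convex or regularized SAA. Bartl and Mendelson [2] improve on SAA under heavy tails, in particular in the dependence on the confidence level. To our knowledge, the rate of $G_N$ under pointwise moment conditions has not been determined.

In this paper we show that the multiobjective case behaves differently, already at constant confidence. Put

$$d=\min\{m,n\}-1,\qquad \alpha=2+\frac{d(n-5)}{2(n-1)},\qquad \beta=2+\frac d2 .$$

The worst-case order of $\mathbb E[G_N]$, up to constants depending on $m$ and $n$, is as follows.

| Assumption | Range | Order of $\mathbb E[G_N]$ |
|---|---|---|
| Bounded second moment of subgradients | $m=1$ or $n\le4$ | $N^{-1/2}$ |
| same | $m\ge2$, $n=5$ | between $N^{-1/2}$ and $(\log N/N)^{1/2}$ |
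| same | $m\ge2$, $n\ge6$ | at most $N^{-1/\alpha}$, attained if $n\ge2m-1$ or $m\ge n$ |
| Bounded variance of values, integrable Lipschitz modulus | $m,n\ge2$ | $N^{-1/\beta}$ |

For example, the rate is $N^{-10/21}$ for two objectives and six variables. The last row is the convex case of the setting of [20], and our examples show that [20, Theorem 4.4] needs a stronger hypothesis than the one stated. For $n\ge6$ and $(n+1)/2<m<n$, we prove that the rate is polynomially slower than $N^{-1/2}$, but we do not find the exact exponent.

The difference between one and several objectives comes from an asymmetry. A sample average of convex functions cannot fall far below its mean, but it can rise far above it on a small cap of $X$. With one objective, this matters at a single optimal point. With several, it matters along the entire Pareto set, which can wind through many caps. Our upper bounds rest on a Sobolev-type inequality for convex functions whose critical dimension is five, and our lower bounds use a winding Pareto set.

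Several ingredients are borrowed. Projecting a surrounding ball onto a convex set goes back to Dudley [7] and Bronshtein and Ivanov [5]. The level set iteration is De Giorgi's, and the chaining is a one-sided form of bracketing [16]. The nonnegativity supplied by convexity is used for SAA in [6], and convex functions supported on caps appear in [8, 10]. Tian and Royset [19] found a different dimension-dependent failure, for uniform laws of subdifferentials.

## 2 Assumptions and Reduction to Finitely Many Points

Throughout, $c$ and $C$ are positive constants depending only on $m$ and $n$. We write $Ph=\mathbb E[h(\xi)]$, $P_Nh=N^{-1}\sum_{j\le N}h(\xi_j)$ and $\|h\|_2=(Ph^2)^{1/2}$, and we often omit the argument $\xi$. Repeating an objective, or replacing $X$ by $X\times\{0\}$, does not change $G_N$. So we may suppose $n\ge2$, and we put $D=n-1$.

We always assume (H1), together with (H2) or (H3). The constants 1 are normalizations.

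**(H1)** $\operatorname{diam}X\le1$. Each $f_i$ is finite and convex in $x\in\mathbb R^n$, measurable in $\xi$, and integrable for $x\in X$.

**(H2)** There are jointly measurable $g_i(x,\xi)\in\partial f_i(x,\xi)$ with $\mathbb E\|g_i(x,\xi)\|^2\le1$ for all $x\in X$.

**(H3)** Each $f_i(\cdot,\xi)$ is $\kappa_i(\xi)$-Lipschitz on $X$ with $\mathbb E\kappa_i\le1$, and $\operatorname{Var}f_i(x,\xi)\le1$ for all $x\in X$.

In both cases $F_i$ is 1-Lipschitz on $X$. Call a compact set $Y\subset X$ *$\epsilon$-sufficient* if

$$\min_{Y}\langle\lambda,F\rangle\le\min_X\langle\lambda,F\rangle+\epsilon\quad\text{for all }\lambda\text{ in the unit simplex of }\mathbb R^m .$$

Given such a set, fix $x_0\in Y$ and subtract $f_i(x_0,\xi)$ from $f_i(x,\xi)$. This changes neither $\theta$ nor $\theta_N$. Afterwards $\|f_i(x)\|_2\le2$ on $X$ under (H2), and $\|f_i(x)\|_2\le3$ under (H3). Define

$$L_N=\max_i\max_{x\in X}(P-P_N)f_i(x),\qquad U_N(Y)=\max_i\max_{y\in Y}(P_N-P)f_i(y).$$

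The inner maxima are nonnegative, so it suffices to bound their expectations for each $i$.

**Lemma 2.1.** *If $Y$ is $\epsilon$-sufficient, then $G_N\le\epsilon+L_N+U_N(Y)$.*

*Proof.* By convexity, a weakly Pareto point $x$ of (1.2) minimizes $\langle\lambda,F^N\rangle$ for some $\lambda$ in the simplex. Let $y$ minimize $\langle\lambda,F\rangle$ on $Y$. Then

$$\theta(x)\le\epsilon+\langle\lambda,F(x)-F(y)\rangle\le\epsilon+\langle\lambda,F(x)-F^N(x)\rangle+\langle\lambda,F^N(y)-F(y)\rangle.\qquad\square$$

**Lemma 2.2.** *For $\epsilon\in(0,1]$ there are finite sets $V,Y\subset X$ such that $Y$ is $\epsilon$-sufficient, $Y\subset\operatorname{conv}V$, $|V|\le C\epsilon^{-d/2}$ and $|Y|\le C\epsilon^{-n}$.*

*Proof.* By [5], a compact convex subset of $\mathbb R^k$ of diameter at most 1 is within Hausdorff distance $\epsilon$ of the convex hull of at most $C_k\epsilon^{-(k-1)/2}$ of its points.

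If $m\le n$, apply this to $\operatorname{conv}F(X)$, whose diameter is at most $\sqrt m$. Write each selected point as a convex combination of $m+1$ points of $F(X)$, and let $Y=V$ contain one preimage of each. If $m>n$, apply it to $X$ with $\epsilon/2$ to obtain $V$, and let $Y$ be an $\epsilon/2$-net of $\operatorname{conv}V$. □

## 3 Oscillation of Random Convex Functions

We first construct a measure that gives substantial mass to every cap.

**Lemma 3.1.** *Let $A\subset\mathbb R^n$ be nonempty, compact and convex, with $\operatorname{diam}A\le1$. There is a probability measure $\mu$ on $A$ such that, for every nonempty closed convex $B\subset A$ and every $x\in A$,*

$$\operatorname{dist}(x,B)\le C\mu(A\setminus B)^{2/D}.$$

*Proof.* Let $\pi$ be the projection onto $A$. Let $\mu$ be the image under $\pi$ of the uniform distribution on a ball of radius 4 centered in $A$.

Suppose $t=\operatorname{dist}(x,B)>0$. There is a unit vector $e$ with $\langle e,x-p\rangle\ge t$ for all $p\in B$. Consider the points $z=x+se+v$ with $1\le s\le2$, $v\perp e$ and $\|v\|\le\sqrt t$. They lie in the ball and fill a volume $ct^{D/2}$. For $p=\pi(z)$, the inequality $\langle z-p,x-p\rangle\le0$ gives

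$$s\langle e,x-p\rangle\le-\|x-p\|^2-\langle v,x-p\rangle\le\|v\|^2/4<t .$$

Hence $p\notin B$, and so $\mu(A\setminus B)\ge ct^{D/2}$. □

**Theorem 3.2.** *Suppose that* (H1) *and* (H2) *hold. Let $A\subset X$ be nonempty, compact and convex, and let $f$ be one of the $f_i$.*

(i) *If $n\le4$, then $\|\max_Af-\min_Af\|_2\le C\operatorname{diam}A$.*

(ii) *If $n\ge5$, $K\ge2$, and $V\subset A$ is nonempty with at most $K$ points, then*

$$\Big\|\max_Vf-\min_Af\Big\|_2\le C\operatorname{diam}A\cdot\begin{cases}\sqrt{\log K},&n=5,\\ K^{1/2-2/D},&n\ge6.\end{cases}$$

*Proof.* By scaling we may suppose $\operatorname{diam}A=1$. Take $\mu$ from Lemma 3.1 and put $a(\xi)^2=\int\|g(x,\xi)\|^2d\mu(x)$. Then $\|a\|_2\le1$ by Tonelli's theorem.

Fix $\xi$. For $k\ge1$ let $h_k=\min\{h:\mu(f>h)\le2^{-k}\}$, so that $\mu(f\ge h_k)\ge2^{-k}$. Apply Lemma 3.1 to $B=\{x\in A:f(x)\le h_k\}$. The subgradient inequality gives

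$$f(x)\le h_k+C2^{-2k/D}\|g(x)\|\qquad(x\in A).\tag{3.1}$$

The set $E_k=\{h_{k+1}\le f\le h_{k+2}\}$ has measure at least $2^{-k-2}$, and on it $h_{k+1}-h_k\le C2^{-2k/D}\|g\|$. Each point belongs to $E_k$ for at most two indices $k$ with $h_{k+1}>h_k$. Squaring, integrating and summing, we obtain

$$\sum_{k\ge1}2^{k(4/D-1)}(h_{k+1}-h_k)^2\le Ca^2 .$$

Moreover $h_1-\min_Af\le\|g\|$ on $\{f\ge h_1\}$, so $h_1-\min_Af\le\sqrt2\,a$. By the Cauchy–Schwarz inequality and (3.1),

$$f(x)-\min_Af\le Ca\Big(\sum_{j=0}^k2^{j(1-4/D)}\Big)^{1/2}+C2^{-2k/D}\|g(x)\|\qquad(x\in A).\tag{3.2}$$

If $n\le4$, the series converges, and letting $k\to\infty$ proves (i). For (ii), choose $K\le2^k<2K$ and use $\mathbb E\max_{x\in V}\|g(x)\|^2\le K$. □

Next we turn such envelopes into bounds on sample averages. If $v\ge0$, then $e^{-y}\le1-y+y^2/2$ for $y\ge0$ implies

$$\mathbb E\,e^{s(Pv-v)}\le e^{s^2\|v\|_2^2/2}\qquad(s\ge0).$$

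Consequently, if $v_1,\dots,v_J\ge0$ have norms at most $\tau$, then

$$\mathbb E\max_j(P-P_N)v_j\le\tau\sqrt{2\log J/N}.\tag{3.3}$$

By Doob's inequality, we also have, for $z>0$,

$$\mathbb P\Big(\max_{N\le N'}N(P-P_N)v_1>\tau\sqrt{2N'z}\Big)\le e^{-z}.\tag{3.4}$$

**Lemma 3.3.** *Let $Y\subset X$ be compact, and let $h(x,\xi)$ be continuous in $x$ with $\|h(x)\|_2\le s$ on $Y$. Suppose that*

$$\Big\|\max_{Y\cap Q}h-h(x)\Big\|_2\le w\delta$$

*for every closed cube $Q$ of side $\delta\le1$ and every $x\in Y\cap Q$. Then*

$$\mathbb E\sup_Y(P_N-P)h\le\frac{Cw}{\sqrt N},\qquad\limsup_{N\to\infty}\frac{\sup_Y(P_N-P)h}{b_N}\le s\quad\text{almost surely}.$$

*Proof.* Subdivide dyadically a unit cube containing $X$. For each cube $Q$ meeting $Y$, put $u_Q=\max_{Y\cap Q}h$. If $Q$ has level $k\ge1$ and parent $Q'$, then $v_Q=u_{Q'}-u_Q$ is nonnegative and $\|v_Q\|_2\le w2^{1-k}$. Following a nested sequence of cubes down to each point of $Y$ gives, for every $l\ge0$,

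$$\sup_Y(P_N-P)h\le\max_{Q\text{ of level }l}(P_N-P)u_Q+\sum_{k>l}\ \max_{Q\text{ of level }k}(P-P_N)v_Q .\tag{3.5}$$

There are at most $2^{nk}$ cubes of level $k$. Taking $l=0$ and using (3.3) proves the first assertion.

For the second, apply (3.4) with $N'=2^j$ and $z=2nk+2\log j$. The failure probabilities are summable over $j$, $k$ and $Q$. By the Borel–Cantelli lemma, the sum in (3.5) divided by $b_N$ has upper limit at most $Cw2^{-l}$. By the Hartman–Wintner theorem, the first term divided by $b_N$ has upper limit at most $s+w2^{-l}$. Now let $l\to\infty$. □

**Lemma 3.4.** *Let $h_1,\dots,h_K$ satisfy $\|h_k\|_2\le1$ and $h_k\le W$, where $W\ge0$, $\|W\|_2\le w$ and $w\ge2$. Then*

$$\mathbb E\max_k(P_N-P)h_k\le\frac w{\sqrt N}\Big(1+\frac{1+\log K}{\log w}\Big).$$

*Proof.* Put $T=w\sqrt N$ and $v_k=\min\{h_k,T\}$. We have $(P_N-P)(h_k-v_k)\le P_N(W-T)_+$, whose mean is at most $w^2/T=w/\sqrt N$.

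Since $(e^y-1-y)/y^2$ is increasing, $\log\mathbb E\,e^{s(v_k-Pv_k)}\le e^{sT}/T^2$ for $s>0$. For $s=T^{-1}\log w$ this yields $\log\mathbb E\,e^{sN(P_N-P)v_k}\le1$. Therefore $\mathbb E\max_k(P_N-P)v_k\le(1+\log K)/(sN)$. □

## 4 Rates of Convergence in Mean

**Theorem 4.1.** *Suppose that* (H1) *and* (H2) *hold, and let $N\ge2$. Then*

$$\mathbb E[G_N]\le C\begin{cases}N^{-1/2},&m=1\text{ or }n\le4,\\ (\log N/N)^{1/2},&m\ge2,\ n=5,\\ N^{-1/\alpha},&m\ge2,\ n\ge6.\end{cases}$$

*Proof.* For $x$ in a cube $Q$ of side $\delta$, convexity gives $f_i(x)-\min_{X\cap Q}f_i\le\sqrt n\,\delta\|g_i(x)\|$. So Lemma 3.3 applies to $h=-f_i$ on $X$, and $\mathbb EL_N\le CN^{-1/2}$. By Lemma 2.1, it remains to choose $Y$ and bound $U_N(Y)$.

If $m=1$, let $Y$ consist of one minimizer of $F_1$. Then $\epsilon=0$ and $U_N(Y)=0$.

If $n\le4$, take $Y=X$ and $\epsilon=0$. Theorem 3.2(i), with $A=X\cap Q$, shows that Lemma 3.3 applies to $h=f_i$ with $w=C$.

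If $n=5$, let $Y$ be an $N^{-1/2}$-net of $X$ with at most $CN^{5/2}$ points. Theorem 3.2(ii), with $A=X\cap Q$ and $V=Y\cap Q$, shows that Lemma 3.3 applies with $w=C\sqrt{\log N}$.

If $m\ge2$ and $n\ge6$, take $V$ and $Y$ from Lemma 2.2 with $\epsilon=N^{-1/\alpha}$. By convexity, $f_i\le W:=(\max_Vf_i)_+$ on $Y$. Since $f_i(x_0)=0$, Theorem 3.2(ii) gives

$$\|W\|_2\le C\epsilon^{-\frac d2(\frac12-\frac2D)}=C\epsilon^{1-\alpha/2}=:w .$$

We enlarge $C$ so that $w\ge4$. As $\alpha>2$, we have $\log|Y|\le C\log(w/2)$. Lemma 3.4, applied to the functions $f_i(y)/2$, yields $\mathbb EU_N(Y)\le Cw/\sqrt N\le C\epsilon$. □

**Theorem 4.2.** *Suppose that* (H1) *and* (H3) *hold, and let $m,n\ge2$. Then $\mathbb E[G_N]\le CN^{-1/\beta}$.*

*Proof.* Take $V$ and $Y$ from Lemma 2.2 with $\epsilon=N^{-1/\beta}$. Now

$$\|(\max_Vf_i)_+\|_2\le3|V|^{1/2}\le C\epsilon^{-d/4},$$

and Lemma 3.4 gives $\mathbb EU_N(Y)\le C\epsilon$ as before.

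To bound $L_N$, let $k=\dim X$. Let $p_0,\dots,p_k\in X$ span a simplex of maximal $k$-dimensional volume, with centroid $p$. The barycentric coordinates $s_j$ of any $x\in X$ lie in $[-1,1]$, and $(k+1)p=x+\sum_j(1-s_j)p_j$. By convexity,

$$f_i(x)\ge-H,\qquad H=(k+1)|f_i(p)|+2\sum_j|f_i(p_j)|,\qquad\|H\|_2\le C .$$

If $X'$ is an $N^{-1/2}$-net of $X$ with at most $CN^{n/2}$ points, then

$$\max_X(P-P_N)f_i\le\max_{X'}(P-P_N)(f_i+H)+|(P_N-P)H|+N^{-1/2}(P\kappa_i+P_N\kappa_i).$$

By (3.3), $\mathbb EL_N\le C\sqrt{\log(2N)/N}$. This is at most $C\epsilon$ because $\beta>2$. □

**Remark 4.3.** If $X$ is a fixed polytope, the sets $X\cap Q$ have a bounded number of vertices. Under (H2), Lemma 3.3 then gives the rate $N^{-1/2}$ in every dimension, with a constant depending on $X$. The slower rates come from curved boundaries.

## 5 Almost Sure Rates of Convergence

**Theorem 5.1.** (i) *Suppose that* (H1) *and* (H2) *hold, and that $m=1$ or $n\le4$. Then $\limsup_NG_N/b_N\le4$ almost surely.*

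(ii) *In any case of Theorems 4.1 and 4.2, let $r_N$ denote the stated rate. Then $G_N=O(r_N\log^2N)$ almost surely.*

*Proof.* (i) In these cases the proof of Theorem 4.1 has $\epsilon=0$ and a set $Y$ independent of $N$. Apply the second assertion of Lemma 3.3, with $s=2$, to $L_N$ and $U_N(Y)$.

(ii) For $2^{j-1}<N\le2^j$, use the set $Y$ chosen for the sample size $2^j$. The process $Z_N=N(L_N+U_N(Y))$ is a nonnegative submartingale, and $\mathbb EZ_{2^j}\le C2^jr_{2^j}$. By Doob's inequality,

$$\mathbb P\Big(\max_{N\le2^j}Z_N>Cj^22^jr_{2^j}\Big)\le j^{-2}.$$

The result follows from the Borel–Cantelli lemma and Lemma 2.1. □

## 6 Sharpness of the Rates

The rate $N^{-1/2}$ is never improvable. Take $X=[0,1]$ and $f_i(x,\xi)=\frac12(\xi+N^{-1/2})x$, with $\xi$ a random sign. With probability bounded away from zero, $x=1$ solves (1.2), while $\theta(1)=\frac12N^{-1/2}$. We now show that the slower rates occur.

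**Theorem 6.1.** *Let $m,n\ge2$, and consider either of the following cases.*

(A) *$n\ge6$, and either $n\ge2m-1$ or $m\ge n$. Here $\gamma=\alpha$, and the problems below satisfy all of* (H1)–(H3).

(B) *$m$ and $n$ are arbitrary. Here $\gamma=\beta$, and the problems below satisfy* (H1) *and* (H3).

*Then the following results hold:*

(i) *For every $N$ there is a problem with $\mathbb P(G_N\ge cN^{-1/\gamma})\ge1/2$.*

(ii) *For every positive sequence $\delta_N\to0$ there is a single problem for which, almost surely, $G_N\ge\delta_NN^{-1/\gamma}$ for infinitely many $N$.*

In case (A) put $q=n-1-d$, so that $q=0$ or $q\ge d$. In case (B) put $q=0$. It suffices to work with $d+1$ objectives and $d+q+1$ variables. The next lemma supplies a $d$-dimensional graph that is spread over $d+q$ dimensions.

**Lemma 6.2.** *Let $q=0$ or $q\ge d$. Let $M\ge1$ be an integer, let $R=M^{q/d}$, and let $S\subset\mathbb R^d$ be a cube of side $4^{-k}$. There are a smooth map $\psi:\mathbb R^d\to[-1,1]^q$ and points $u_1,\dots,u_K\in S$ such that*

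$$\|\nabla\psi\|\le CR,\qquad\|\nabla^2\psi\|\le CR^2,\qquad K\ge c\,4^{-kd}M^{d+q},$$

*and the points $(u_j,\psi(u_j))$ are at mutual distance at least $1/M$.*

*Proof.* By the pigeonhole principle and a translation, it suffices to find $cM^{d+q}$ such points in $[0,1]^d$. For $q=0$ take a grid. Suppose $q\ge d$.

Let $B$ be a $q\times d$ matrix whose first $d$ rows form the identity and whose other entries are independent and uniform on $[0,1]$. Call $p\in\mathbb Z^d$ *bad* if $0<\|p\|_\infty<R$ and every coordinate of $Bp/M$ is at distance less than $1/M$ from $\mathbb Z$.

The first $d$ coordinates force $p=Mp'$ with $p'\in\mathbb Z^d\setminus\{0\}$. There are at most $(3R/M)^d=3^dM^{q-d}$ such $p'$. For each of them, the other $q-d$ coordinates are independent and uniform modulo 1. The expected number of bad vectors is thus at most $3^dM^{q-d}(2/M)^{q-d}\le3^q$. Fix a matrix $B$ with at most $3^q$ bad vectors.

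The grid $\{p/(MR):p\in\mathbb Z^d\}\cap[0,1]^d$ has at least $M^{d+q}$ points. Greedy selection retains a fraction $1/(3^q+1)$ of them such that no difference of their indices is bad. Any two retained points $u,u'$ satisfy $\|u-u'\|_\infty\ge1/M$, or else $RBu$ and $RBu'$ differ by at least $1/M$ in some coordinate modulo 1.

For a further fraction $6^{-q}$, the vectors $RBu$ lie modulo 1 in one box of side $1/6$, with center $\zeta$. Put $\psi_l(u)=\sin2\pi\big(R(Bu)_l-\zeta_l\big)$. Since $y\mapsto\sin2\pi y$ has derivative at least 1 on $[-1/12,1/12]$, these points have the required separation. □

*Proof of Theorem 6.1.* **Step 1: the feasible set.** Write $x=(u,v,r)\in\mathbb R^d\times\mathbb R^q\times\mathbb R$ and $z=(u,v)$. Define

$$X=\{x:u\in[0,1]^d,\ v\in[-1,1]^q,\ \|z\|^2\le r\le d+q+1\},\qquad\rho(x)=r-\|z\|^2 .$$

The construction has levels $k\in I$, where $I=\{1\}$ for (i) and $I=\{1,2,\dots\}$ for (ii). Level $k$ has a sample size $N_k$, with $\sum_k1/N_k\le1$, and uses the cube $S_k=[4^{-k},2\cdot4^{-k}]^d$. Note that $\operatorname{dist}(S_k,S_l)\ge4^{-k}/2$ for all $l\ne k$.

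Put $\nu=d+q+4q/d$ in case (A) and $\nu=d+4$ in case (B). In both cases $\nu/\gamma=2(d+q)/d$. Let

$$M_k=\max\{M_k^0,\lceil N_k^{1/\nu}\rceil\},$$

where the integer $M_k^0\ge4^k$ depends only on $k,m,n$ and makes the lower bound for $K$ in Lemma 6.2 at least 2. That lemma, applied to $M_k$ and $S_k$, gives $R_k$, $\psi_k$ and points $z_{kj}=(u_{kj},\psi_k(u_{kj}))$ for $j\le K_k$. Set

$$t_k=\frac1{4M_k^2},\qquad\eta_k=c_0\,4^{-k(d+2)}R_k^{-2},$$

with a small constant $c_0$ to be fixed. Then

$$\eta_kt_k/2\ge c_kN_k^{-1/\gamma},\tag{6.1}$$

where $c_k>0$ depends only on $k,m,n$.

**Step 2: the deterministic part.** Let

$$\Delta_k(x)=\rho(x)+2\|v-\psi_k(u)\|^2=r-\|u\|^2+\|v\|^2-4\langle v,\psi_k(u)\rangle+2\|\psi_k(u)\|^2 .$$

On $X$ we have $0\le\Delta_k\le C$ and $\|\nabla\Delta_k\|\le CR_k$. The second derivative of $\Delta_k$ in a direction $(\dot u,\dot v,\dot r)$ is at least

$$2\|\dot v\|^2-CR_k\|\dot v\|\|\dot u\|-CR_k^2\|\dot u\|^2\ge-C'R_k^2\|\dot u\|^2 .$$

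Fix $c_0$ so small that, for all $k$, the function $\frac12\|u\|^2+\eta_k\Delta_k$ is convex on $X$ and $\eta_k\Delta_k\le16^{-k}/8$ there. Define

$$\Gamma_k(x)=\eta_k\Delta_k(x)-\tfrac12\operatorname{dist}^2(u,S_k),\qquad\Gamma=\sup_{k\in I}\Gamma_k .$$

The function $\|u\|^2-\operatorname{dist}^2(u,S_k)$ is convex. Hence $\|u\|^2+\Gamma_k$ and $\|u\|^2+\Gamma$ are convex and $C$-Lipschitz on $X$. If $u\in S_k$, then $\Gamma_l(x)\le0$ for $l\ne k$, so $\Gamma(x)=\eta_k\Delta_k(x)$.

Let $a_1,\dots,a_{d+1}$ be the vertices of a fixed simplex containing $[0,1]^d$. Extend each function $\|u-a_i\|^2+\Gamma(x)$ from $X$ to a convex $C$-Lipschitz function $\phi_i$ on $\mathbb R^{d+q+1}$.

**Step 3: the random part.** The functions

$$\ell_{kj}(x)=\rho(x)+\|z-z_{kj}\|^2=r-2\langle z_{kj},z\rangle+\|z_{kj}\|^2$$

are affine. On $X$, the inequality $\ell_{kj}<t_k$ implies $\|z-z_{kj}\|<1/(2M_k)$. So the caps $\{x\in X:\ell_{kj}(x)<t_k\}$ of level $k$ are disjoint. Because $M_k\ge4^k$, they contain no point with $u\in S_l$ for $l\ne k$.

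Let $\xi$ take the value $(k,j)$ with probability $1/(N_kK_k)$, and the value 0 with the remaining probability. Put

$$f_i(x,0)=\phi_i(x),\qquad f_i(x,(k,j))=\phi_i(x)+N_k\eta_k\big(t_k-\ell_{kj}(x)\big)_+ .$$

We select the zero subgradient of the last term wherever that term vanishes. Since the caps of each level are disjoint, for $x\in X$ we have

$$\mathbb E\kappa_i\le C+C\sum_k\eta_k,\qquad\mathbb E\|g_i(x)\|^2\le C+C\sum_k\frac{N_k\eta_k^2}{K_k},\qquad\operatorname{Var}f_i(x)\le\sum_k\frac{N_k\eta_k^2t_k^2}{K_k}.$$

Now $\eta_k^2/K_k\le C4^{-k}M_k^{-(d+q+4q/d)}$ and $N_k\le M_k^\nu$. Thus all three bounds are at most $C$ in case (A), and the first and third are at most $C$ in case (B). Rescaling $x$ and the $f_i$ by constants gives the required hypotheses and changes $G_N$ by a constant factor.

**Step 4: a spurious solution.** Suppose that $(k,j)$ occurs among $\xi_1,\dots,\xi_{N_k}$. Consider

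$$\bar x=(z_{kj},\|z_{kj}\|^2+t_k),\qquad\bar y=(z_{kj},\|z_{kj}\|^2),$$

both of which lie in $X$. Choose $\lambda$ in the simplex with $\sum_i\lambda_ia_i=u_{kj}$.

The function $\Phi(x)=\|u-u_{kj}\|^2+\Gamma_k(x)$ is differentiable, and convex on $X$. At $\bar x$ it has the same value and gradient as $\eta_k\ell_{kj}$. Hence $\Phi\ge\eta_k\ell_{kj}$ on $X$. With $A=\sum_i\lambda_i\|a_i\|^2-\|u_{kj}\|^2$, it follows that

$$\langle\lambda,F^{N_k}(x)\rangle-A\ \ge\ \Phi(x)+\eta_k\big(t_k-\ell_{kj}(x)\big)_+\ \ge\ \eta_kt_k\qquad(x\in X).$$

The point $\bar x$ lies in no cap, and $\Gamma(\bar x)=\eta_kt_k$, so equality holds at $\bar x$. Therefore $\bar x$ is weakly Pareto optimal for (1.2) with $N=N_k$.

On the other hand, $\Gamma(\bar y)=0$, and $\bar y$ lies only in the cap $(k,j)$. For every $i$,

$$F_i(\bar x)-F_i(\bar y)=\eta_kt_k-\eta_kt_k/K_k\ge\eta_kt_k/2 .$$

By (6.1), $G_{N_k}\ge c_kN_k^{-1/\gamma}$.

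**Step 5: conclusion.** For (i), take $N_1=N$. A scenario of level 1 occurs in the sample with probability at least $1-e^{-1}$.

For (ii), put $N_0=1$ and choose $N_k\ge2N_{k-1}$ so large that $\delta_{N_k}\le c_k$, where $c_k$ now includes the rescaling factor. Consider the event that a scenario of level $k$ occurs at some index in $(N_{k-1},N_k]$. These events are independent, and each has probability at least $1-e^{-1/2}$. So infinitely many of them occur almost surely. □

**Remark 6.3.** Case (A) applies to $m=2$ for every $n\ge6$. By repeating objectives, we see that the rate $N^{-1/2}$ in mean and the almost sure rate $b_N$ both fail under (H1)–(H3) for all $m\ge2$ and $n\ge6$. In particular, Theorem 3.2(i) is false for $n\ge6$. Case (B) with $m=n=2$ has exponent $2/5$ and satisfies the assumptions of [20, Theorem 4.4] with finite variance constant. That theorem is valid when the Lipschitz modulus is square integrable, as in [1].

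## 7 Rates of Convergence in Probability for a Truncated Approximation

The slow rates are a defect of (1.2), and they can be removed without losing convexity. For $\Lambda>0$ put

$$\tilde f_i(x,\xi)=\min_{y\in X}\{f_i(y,\xi)+\Lambda\|x-y\|\}.$$

This is the classical Lipschitz extension, used for another purpose in [3]. It is convex and $\Lambda$-Lipschitz. Let $\tilde\theta_N$ be the gap function of (1.2) with $\tilde f_i$ in place of $f_i$.

**Theorem 7.1.** *Suppose that* (H1) *and* (H2) *hold. Let $\tau\ge1$ and $\Lambda=\sqrt{N/\tau}$. Then, with probability at least $1-e^{-\tau}$,*

$$\max_X|\tilde\theta_N-\theta|\le C\sqrt{\tau/N}.$$

*In particular, every weakly Pareto point $x$ of the truncated problem then satisfies $\theta(x)\le C\sqrt{\tau/N}$.*

*Proof.* For $x,y\in X$, the subgradient inequality gives

$$0\le f_i(x)-\tilde f_i(x)\le(\|g_i(x)\|-\Lambda)_+,\qquad\tilde f_i(x)-\tilde f_i(y)\le\min\{\Lambda,\|g_i(x)\|\}\,\|x-y\| .$$

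So the bias $F_i(x)-P\tilde f_i(x)$ lies in $[0,1/\Lambda]$. The increment $\tilde f_i(x)-\tilde f_i(y)$ is bounded by $\Lambda\|x-y\|$ and has $L^2$ norm at most $2\|x-y\|$.

Take $2^{-k}$-nets of $X$ with at most $C2^{nk}$ points, starting from a single point at $k=0$. Link each point of the $k$th net to a nearest point of the preceding one. Apply Bernstein's inequality to each link of level $k$ and each $i$, with failure probability $e^{-\tau-Ck}$. For $C$ large, a union bound shows that, with probability at least $1-e^{-\tau}$,

$$\max_i\sup_{x,y\in X}\big|(P_N-P)(\tilde f_i(x)-\tilde f_i(y))\big|\le C\sum_{k\ge1}2^{-k}\Big(\sqrt{\frac{\tau+k}N}+\frac{\Lambda(\tau+k)}N\Big)\le C\sqrt{\frac\tau N}.$$

By the definition of the gap functions, $|\tilde\theta_N-\theta|$ is at most this quantity plus $1/\Lambda$. □

## 8 Conclusions

Under a pointwise second moment bound on the subgradients, SAA for several convex objectives has worst-case exponent $1/2$ exactly when $n\le5$. For $n\ge6$, the exponent is $1/\alpha$ when $n\ge2m-1$ or $m\ge n$. For fixed $m\ge2$ it decreases, as $n\to\infty$, to $2/(m+3)$, the exponent obtained from variances of the function values and an integrable Lipschitz modulus. Two questions remain open: whether the factor $\sqrt{\log N}$ is needed for $n=5$, and what the exact exponent is for $n\ge6$ and $(n+1)/2<m<n$.
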